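# A sharp limit on verifying the normality of Turing's formula

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang and Huang gave a condition for the asymptotic normality of Turing's formula under a fixed distribution $\{p_k\}$, and suggested verifying it from the sample. This paper determines how far such a verification can reach. We consider all checks that use the frequencies of frequencies in a sample of size $n$ and have an error probability controlled uniformly over all distributions. If $k(p_k/p_{k+1}-1)\to1/\alpha$ with $0<\alpha<1$, the largest sample size up to which the normal approximation can be verified is asymptotic to $n(\alpha\ln n/\zeta_\alpha)^2$, where $\zeta_\alpha$ is the first positive zero of the Bessel function $J_{-\alpha}$. The obstruction is a finite population that mimics $\{p_k\}$ and is exhausted just beyond this size. One check, which does not use $\alpha$, attains the limit. For $p_k\propto1/[(k+1)\ln^b(k+1)]$ with $b>1$, the limit is $n\ln^3n/[4(b-1)]$. An example shows that the ratio condition cannot be replaced by $p_k\sim ck^{-1/\alpha}$.

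**Keywords:** Turing's formula; asymptotic normality; one-sided inference; Gaussian quadrature

**AMS Subject Classifications:** Primary: 62G15, 62G20; Secondary: 60F05, 41A55

## 1. Introduction

Let $p=\{p_k;k\ge1\}$ be a fixed probability distribution with every $p_k>0$, and let $X_k$ be the count of category $k$ in an *iid* sample of size $n$. Write $N_j=\sum_k1[X_k=j]$, and call $(N_1,N_2,\ldots)$ the *profile* of the sample. Turing's formula $T=N_1/n$, published by Good [1], estimates the unobserved probability $\pi_0=\sum_k p_k1[X_k=0]$. Its studentised error is

$$S_n=\frac{n(\pi_0-T)}{\sqrt{N_1+2N_2}},$$

which we take to be zero when the denominator vanishes. Approximate normality of $S_n$ justifies the interval

$$T\pm z\sqrt{N_1+2N_2}\,/\,n,\tag{1.1}$$

where $z$ is a normal quantile.

Esty [2] obtained a normal law for distributions that change with $n$. Zhang and Huang [3] gave a sufficient condition for a fixed distribution. Necessary and sufficient conditions followed in Zhang and Zhang [4] and, for higher orders, in Chang and Grabchak [5]. All these conditions involve the unknown $p$. Zhang and Huang therefore proposed, in their final section, to verify theirs by plotting rescaled values of $N_1+N_2$ over random sub-samples.

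A finite population can look normal for a long time and then stop doing so, as the simulations in [6] illustrate. This suggests a quantitative question. Given $n$ observations, up to what sample size $m$ can one establish that $S_m$ is approximately normal?

The closest earlier results concern other targets. The number of new categories can be predicted for samples of size up to order $n\ln n$ [7–9]. Work on support size [10–12] identifies $1/(n\ln n)$ as the order of the smallest probabilities that a sample resolves. The impossibility results in those papers use specially designed distributions. Here $p$ is prescribed, and we seek the exact constant. To our knowledge, the question has not been answered before.

We consider checks that depend on the sample through its profile, and establish the following facts.

1. If $k(p_k/p_{k+1}-1)\to1/\alpha$ with $0<\alpha<1$, no uniformly valid check reaches asymptotically beyond $n(\alpha\ln n/\zeta_\alpha)^2$. For the inverse-square example of [3], this is $n\ln^2n/\pi^2$.
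2. One uniformly valid check attains this limit. For the slowly decaying sequence $p_k\propto1/[(k+1)\ln^2(k+1)]$, whose tail is raised in [3], the same check is optimal and the limit is $n\ln^3n/4$.
3. If a check exceeds the limit by a constant factor on every distribution with an exact power tail of index $\alpha\in(0,1)$, then it fails along a subsequence under some *fixed* distribution.

Several ideas are borrowed. The use of quadrature to find extreme populations goes back to Harris [13]; see also Mao and Lindsay [14]. Valiant and Valiant [10] used zeros of orthogonal polynomials, and a comparison of means and covariances, to make two profiles indistinguishable. Minimising a functional over a confidence set is the method of Donoho [15]. Complex-analytic bounds for Poisson mixtures appear in [8]. The Bessel quotient in our proof is an extremal function known from Fourier analysis; see Cohn and Elkies [16].

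Section 2 examines the condition of [3] and formulates the problem. Section 3 collects the lemmas, Section 4 gives the theorems and examples, and Section 5 discusses their scope. The longer proofs are in Appendix A.

## 2. A note on Zhang and Huang's normality condition

The following is the hypothesis of Theorem 4.3 of [3], in the case $c_2>0$.

**CONDITION 2.1** *There is a $g(n)=O(n^{1-2\delta})$, with $\delta\in(0,1/4)$, such that*

$$\frac{g^2(n)}{n^2}E(N_1)\to c_1\ge0\qquad\text{and}\qquad\frac{g^2(n)}{n^2}E(N_2)\to\frac{c_2}{2}>0.$$

Throughout, $q=\{q_k\}$ denotes an arbitrary distribution on the positive integers, possibly of finite support. The total variation distance between $\mathrm{Bin}(n,u)$ and $\mathrm{Poi}(nu)$ is at most $u$ [17]. Hence, for every set $I$ of integers,

$$\sum_k\big|P(\mathrm{Bin}(n,q_k)\in I)-P(\mathrm{Poi}(nq_k)\in I)\big|\le1.\tag{2.1}$$

Put $M(u)=\sum_kp_k1[p_k\le u]$ and $G(t)=\sum_kp_ke^{-tp_k}$.

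**LEMMA 2.1** *Under Condition 2.1, $c_1>0$, the number $\alpha=1-c_2/c_1$ lies in $(0,1)$, and $M$ is regularly varying at zero with index $1-\alpha$.*

*Proof* By (2.1), $g^2(n)G(n)/n\to c_1$ and $-g^2(n)G'(n)\to c_2$. Since $-G'/G$ is decreasing, $-tG'(t)/G(t)\to c_2/c_1\in(0,\infty]$ along real $t$.

If $c_1=0$, then $G(t)=O(t^{-2})$, which contradicts $G(1/p_k)\ge p_k/e$. Thus $c_1>0$, and $G$ is regularly varying with index $\alpha-1<0$. The relation $nG(n)\sim c_1n^2/g^2(n)$ gives $\alpha\ge4\delta$. Karamata's Tauberian theorem [18, Section 1.7] gives the assertion about $M$. ■

We also treat a family of slowly decaying tails, for which we set $\alpha=1$.

**CONDITION 2.2** *$p_k\sim c/(k\ln^bk)$ for some $c>0$ and $b>1$.*

In this case, summation shows that as $u\to0$,

$$M(u)\sim\frac{c}{(b-1)\ln^{b-1}(1/u)},\qquad M_2(u):=\sum_kp_k^21[p_k\le u]\sim\frac{cu}{\ln^b(1/u)}.\tag{2.2}$$

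The sharp impossibility result requires some smoothness.

**CONDITION 2.3** *$k(p_k/p_{k+1}-1)\to1/\alpha$.*

For $\alpha\in(0,1)$, Condition 2.1 holds whenever $p_k$ is regularly varying with index $-1/\alpha$. This follows from Karlin's asymptotics for $E(N_j)$ [19], with $g(n)=n/\sqrt{E(N_1)}$. In particular, for such $\alpha$, Condition 2.3 implies Condition 2.1.

Write $\ell=\ln n$ and $\nu=n^\alpha$. Under Condition 2.1 or 2.2, regular variation gives

$$nM(x/n)=\nu^{1+o(1)}\quad\text{if }\ln x=o(\ell),\qquad\sum_k(1-e^{-np_k})=\int_0^nG(t)\,dt=\nu^{1+o(1)}.\tag{2.3}$$

The last sum is also $o(n)$.

We now say what verification means. Fix a tolerance $\varepsilon_0\in(0,1/2)$, let $\Phi$ be the standard normal distribution function, and define

$$\Delta_m(q)=\sup_x|P_q(S_m\le x)-\Phi(x)|,\qquad H_n(q)=\inf\{m\ge n:\Delta_m(q)>\varepsilon_0\},$$

with $\inf\emptyset=\infty$. Thus $H_n(q)$ is the first sample size, from $n$ on, at which the normal approximation fails.

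A *check* is a sequence of statistics $L_n\in[0,\infty]$, each a possibly randomised function of the profile of $n$ observations. It asserts that $\Delta_m\le\varepsilon_0$ for $n\le m<L_n$. It is *valid at level* $\gamma\in[0,1)$ if

$$\limsup_{n\to\infty}\ \sup_qP_q\big(L_n>H_n(q)\big)\le\gamma.$$

Profiles of random sub-samples can be generated from the profile of the sample. Hence any rule based on the plots of [3] is a check.

Let $\zeta_\alpha$ be the first positive zero of $J_{-\alpha}$, and put

$$\xi_n=\begin{cases}\zeta_\alpha^2/(\alpha\ell)&\text{under Condition 2.1},\\ 4(b-1)/\ell^2&\text{under Condition 2.2},\end{cases}\qquad m_n^*=\frac{\alpha n\ell}{\xi_n}.\tag{2.4}$$

Under Condition 2.3, $\xi_n/n$ will turn out to be the smallest category probability whose presence the sample can establish. Collecting about $\nu$ categories of that probability takes about $m_n^*$ draws.

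## 3. Preliminary results

Write $f_j(\lambda)=e^{-\lambda}\lambda^j/j!$. The symbols $C$ and $c'$ denote positive constants independent of $n$.

**LEMMA 3.1** *Let a sample of size $m$ be drawn from a distribution $q$ that may depend on $m$. Suppose that, along a sequence $m\to\infty$,*

$$E_q(N_1)/m\to0\qquad\text{and}\qquad(\ln m)^{-2}\sum_kmq_ke^{-mq_k}\to\infty.$$

*Then $\Delta_m(q)\to0$ along that sequence.*

This is contained in Theorem 1 and Remarks 2 and 3 of [4]. The variance estimate there is $N_1(1-N_1/m)+2N_2$, which is equivalent to ours because $N_1/m\to0$ in probability. In particular, under Condition 2.1 or 2.2, $H_n(p)=\infty$ for all large $n$.

For $n\ge2$, let $\bar N_j=\sum_{i\ge j}N_i$ and define

$$\mathcal Q_n=\Big\{q:\sum_{j\ge1}j^{-2}|\bar N_j-E_q\bar N_j|\le\ell\,(E_q\bar N_1)^{1/2}\Big\},\qquad\hat H_n=\inf_{q\in\mathcal Q_n}H_n(q).\tag{3.1}$$

The expectations refer to samples of size $n$.

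**LEMMA 3.2** *For every $q$, $P_q(q\notin\mathcal Q_n)\le2/\ell$.*

*Proof* Multinomial counts are negatively associated [20], so $\mathrm{Var}_q(\bar N_j)\le E_q\bar N_j\le E_q\bar N_1$. The sum in (3.1) therefore has mean at most $(\pi^2/6)(E_q\bar N_1)^{1/2}$. Apply Markov's inequality. ■

Let $h=h_n$ be a sequence of entire functions, real on the real axis. We call it a *certificate at* $y=y_n>0$ if the following hold for large $n$:

- (C1) $h(\lambda)\le C\,1[\lambda\le y]$ for all $\lambda\ge0$.
- (C2) $\sum_knp_kh(np_k)\ge\nu^{1-o(1)}$.
- (C3) $e^zh(z)=\sum_{j\ge1}a_jz^{j-1}/j!$, where $\sum_jj^2|a_j|\le\nu^{1/2-\theta}$ for a fixed $\theta>0$.

**LEMMA 3.3** *Assume Condition 2.1 or 2.2, and suppose that there is a certificate at $y$. Fix $\kappa\in(0,1)$. For all large $n$, the event $p\in\mathcal Q_n$ implies $\hat H_n\ge(1-\kappa)\alpha n\ell/y$.*

*Proof* If $p,q\in\mathcal Q_n$, then

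$$\sum_jj^{-2}|E_q\bar N_j-E_p\bar N_j|\le\ell\big[(E_q\bar N_1)^{1/2}+(E_p\bar N_1)^{1/2}\big].$$

The term $j=1$ shows that the two square roots differ by at most $\ell$. By (2.1) and (2.3), $E_q\bar N_1=o(n)$, and the right side is $\nu^{1/2+o(1)}$. Taking differences in $j$ and using (2.1) again,

$$\Big|\sum_kf_j(nq_k)-\sum_kf_j(np_k)\Big|\le j^2\nu^{1/2+o(1)},$$

uniformly in $j$ and $q$.

Since $\lambda h(\lambda)=\sum_ja_jf_j(\lambda)$, (C2) and (C3) give $\sum_knq_kh(nq_k)\ge\nu^{1-o(1)}$. Then (C1) gives

$$\sum_knq_k1[nq_k\le y]\ge\nu^{1-o(1)}.$$

For $n\le m\le(1-\kappa)\alpha n\ell/y$, it follows that

$$\frac1{\ln^2m}\sum_kmq_ke^{-mq_k}\ge\frac{m}{n\ln^2m}\,\nu^{1-o(1)}e^{-my/n}\ge\ell^{-2}\nu^{\kappa-o(1)}\to\infty.$$

Also, the expected proportion of singletons at size $m$ is $\sum_kq_k(1-q_k)^{m-1}\le E_q\bar N_1/n\to0$. Lemma 3.1 thus applies to every sequence of such pairs $(q,m)$. So $\Delta_m(q)\to0$ uniformly over them. ■

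**LEMMA 3.4** *Under Condition 2.1 or 2.2, there is a certificate at $(1+\varepsilon)\xi_n$ for every $\varepsilon>0$.*

The remaining two lemmas serve the impossibility result. Given a summable family of positive numbers, take independent Poisson counts with these means. We call the profile of these counts the *Poisson profile* of the family.

**LEMMA 3.5** *Fix $\rho\in(0,1/8]$, and let $D=n^{o(1)}$ be a positive integer. Let $\mathcal A,\mathcal A',\mathcal R$ be families of positive numbers, depending on $n$, with the following properties.*

*(a) Each of $\mathcal A,\mathcal A'$ has sum at most $\nu^{1+o(1)}$, and the probability that any of its Poisson counts exceeds $D$ tends to zero.*

*(b) Uniformly in $1\le i,j\le D$,*

$$\Big|\sum_{\mathcal A}f_j-\sum_{\mathcal A'}f_j\Big|\le\nu^{(1-\rho)/2+o(1)},\qquad\Big|\sum_{\mathcal A}f_if_j-\sum_{\mathcal A'}f_if_j\Big|\le\nu^{3/4+o(1)}.$$

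*(c) $\mathcal R$ consists of $3\lceil\nu^{1-\rho/2}\rceil$ numbers from each interval $[j,j+1)$, $1\le j\le D$.*

*Then the total variation distance between the Poisson profiles of the combined families $\mathcal A\cup\mathcal R$ and $\mathcal A'\cup\mathcal R$ tends to zero.*

Let $\mu$ be a finite measure with infinite support in $[0,\Lambda]$. Its $d$-point *Gauss rule* is a measure $\mu'=\sum_{i=1}^dw_i\delta_{x_i}$, with $w_i>0$ and $0<x_1<\cdots<x_d<\Lambda$, that agrees with $\mu$ on polynomials of degree at most $2d-1$ [21, Section 3.4]. Consequently,

$$x_1=\min\Big\{\frac{\int\lambda Q^2\,d\mu}{\int Q^2\,d\mu}:\ Q\ne0\text{ a real polynomial of degree}<d\Big\}.\tag{3.2}$$

**LEMMA 3.6** *Assume Condition 2.1 or 2.2, together with Condition 2.3. Fix $\rho\in(0,1/8]$, and put*

$$t=n+n^{2/3},\quad\lambda_k=tp_k,\quad D=\lceil3\ell^2\rceil,\quad\sigma^2=(1+\rho)\alpha\ell,\quad d=\lceil\sigma\ell/2\rceil.$$

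*For large $n$, a family $\mathcal R$ as in Lemma 3.5(c) can be chosen among the $\lambda_k$. Let $\mathcal A$ consist of the remaining $\lambda_k\le\ell^2$, and let $\mu'$ be the $d$-point Gauss rule of $\mu=\sum_{\lambda\in\mathcal A}\lambda\delta_\lambda$. Then, uniformly in $i,j\ge1$,*

$$\Big|\int\frac{f_j}{\lambda}\,d(\mu-\mu')\Big|\le\nu^{(1-\rho)/2+o(1)},\qquad\Big|\int\frac{f_if_j}{\lambda}\,d(\mu-\mu')\Big|\le\nu^{3/4+o(1)}.\tag{3.3}$$

*Moreover,*

$$x_1\ge(1-o(1))\,\xi_n/(1+\rho).\tag{3.4}$$

Lemmas 3.4–3.6 are proved in Appendix A.

## 4. Main results

**THEOREM 4.1** *Fix $\varepsilon>0$, and consider either of two cases:*

*(i) Condition 2.1 or 2.2 holds, Condition 2.3 holds, and $m=\lceil(1+\varepsilon)m_n^*\rceil$;*

*(ii) Condition 2.1 holds, and $m=\lceil n^{1+\varepsilon}\rceil$.*

*There are finitely supported distributions $q^{(n)}$, with $\sum_k|q^{(n)}_k-p_k|\to0$, such that:*

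*(1) the total variation distance between the profiles of $n$ observations from $p$ and from $q^{(n)}$ tends to zero;*

*(2) with probability tending to one, $m$ observations from $q^{(n)}$ contain every category of its support at least three times.*

*In particular, $H_n(q^{(n)})\le m$ for all large $n$.*

*Proof* In case (i), apply Lemma 3.6 with some $\rho<\varepsilon$. Let $\mathcal A'$ contain $\lfloor w_i/x_i\rfloor$ copies of each $x_i$. In the sequence $\{\lambda_k\}$, replace $\mathcal A$ by $\mathcal A'$, using the vacated labels. Since $\mu$ and $\mu'$ have equal mass, the total falls by at most $d\ell^2$. Add this deficit to $\lambda_1=tp_1$, which lies outside $\mathcal A\cup\mathcal R$ for large $n$.

Dividing by $t$ gives a finitely supported distribution $q^{(n)}$. It converges to $p$ coordinatewise, and hence in total variation.

We check the hypotheses of Lemma 3.5. The sums in (a) are at most $tM(\ell^2/t)=\nu^{1+o(1)}$. For $\lambda\le\ell^2$,

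$$P(\mathrm{Poi}(\lambda)>D)\le\lambda P(\mathrm{Poi}(\ell^2)\ge D)\le\lambda e^{-\ell^2},$$

which gives the rest of (a). Property (b) follows from (3.3), because rounding changes each sum by at most $d$.

The change in $\lambda_1$ contributes a Kullback–Leibler divergence of at most $(d\ell^2)^2/\lambda_1\to0$. The remaining counts are independent of these and have the same law in both populations. So the profiles of samples of size $\mathrm{Poi}(t)$ are at total variation distance $o(1)$. Such a sample has size at least $n$ with probability tending to one. Taking a random sub-sample of size $n$ proves (1).

By (3.4), every positive $q_k^{(n)}$ is at least some $u_n\sim\xi_n/[(1+\rho)n]$. The categories outside $\mathcal A$ have $\lambda_k\ge1$, so by (2.3) there are at most $\nu^{1+o(1)}$ of them. The size of $\mathcal A'$ is at most $\mu([0,\ell^2])/x_1\le\nu^{1+o(1)}$. The probability that the event in (2) fails is therefore at most

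$$\nu^{1+o(1)}(1+mu_n)^2e^{-(m-2)u_n}=\nu^{1-(1+\varepsilon)/(1+\rho)+o(1)}\to0.$$

In case (ii), keep $t$ and $\lambda_k$, and take

$$\rho=1/8,\qquad\Lambda=n^{-\varepsilon/2},\qquad D=d=\lceil4/\varepsilon\rceil.$$

Let $\mathcal A$ consist of all $\lambda_k\le\Lambda$. By Lemma 2.1, each of the $D$ intervals $[j,j+1)$ contains $\nu^{1+o(1)}$ of the $\lambda_k$, so $\mathcal R$ exists. Define $\mu$, $\mu'$, $\mathcal A'$ and $q^{(n)}$ as before.

Property (a) holds because $tM(\Lambda/t)\le\nu^{1+o(1)}$, $P(\mathrm{Poi}(\lambda)>D)\le\lambda^{D+1}$ and $t\Lambda^D\to0$. By Taylor's theorem, the integrals in (3.3) are $O(t\Lambda^{2d})=o(1)$ for $i,j\le D$, which gives (b). Hence (1) follows as above.

When $\mu$ is rescaled to a probability measure on $[0,1]$, it converges weakly to $(1-\alpha)s^{-\alpha}ds$. Since $d$ is fixed, the two quadratic forms in (3.2) converge after rescaling to positive definite forms. Thus $x_1\ge c'\Lambda$. There are then $O(n^{1+\varepsilon/2})$ categories, each with expected count at least $c'n^{\varepsilon/2}$ at size $m$. A union bound proves (2).

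In both cases, (2) gives $P(S_m=0)\to1$. Hence $\liminf\Delta_m(q^{(n)})\ge1/2>\varepsilon_0$. ■

**THEOREM 4.2** *Let $\hat H_n$ be as in (3.1), and fix $\varepsilon>0$.*

*(1) For every $q$ and $n\ge2$, $P_q(\hat H_n>H_n(q))\le2/\ln n$.*

*(2) Under Condition 2.1 or 2.2, $P_p(\hat H_n\ge(1-\varepsilon)m_n^*)\to1$.*

*(3) Under Condition 2.1 or 2.2, together with Condition 2.3, every check valid at level $\gamma$ satisfies*

$$\limsup_{n\to\infty}P_p\big(L_n>(1+\varepsilon)m_n^*\big)\le\gamma.$$

*In particular, $\hat H_n/m_n^*\to1$ in probability.*

*(4) Under Condition 2.1 alone, every check valid at level $\gamma$ satisfies $\limsup P_p(L_n>n^{1+\varepsilon})\le\gamma$.*

*Proof* Part (1) follows from Lemma 3.2, and part (2) from Lemmas 3.2–3.4. For (3), apply case (i) of Theorem 4.1 with $\varepsilon/2$. This gives

$$P_p\big(L_n>(1+\varepsilon)m_n^*\big)\le P_{q^{(n)}}\big(L_n>H_n(q^{(n)})\big)+o(1)\le\gamma+o(1).$$

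By (1), the check $\hat H_n$ is valid at level zero, which gives the convergence. Part (4) follows in the same way from case (ii). ■

The distributions $q^{(n)}$ vary with $n$, whereas the concern of [3] is a fixed distribution. The next theorem makes no assumption of uniform validity.

**THEOREM 4.3** *Fix $\alpha\in(0,1)$ and $\varepsilon>0$. Let $L_n$ be a check such that $P_p(L_n>(1+\varepsilon)m_n^*)\to1$ for every $p$ with $k^{1/\alpha}p_k$ eventually constant. Then there are a fixed $q$, with all $q_k>0$, and integers $m_i\ge n_i\to\infty$ such that*

$$P_q(L_{n_i}>m_i)\to1\qquad\text{and}\qquad\liminf_i\Delta_{m_i}(q)\ge1/2.$$

*Moreover, the probability that (1.1) covers $\pi_0$ at sample size $m_i$ tends to zero.*

*Proof* The distributions on the positive integers form a complete metric space under total variation. Let $O_i$ be the set of $q$ for which there are $m\ge n\ge i$ with

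$$P_q(L_n>m)>1-1/i,\qquad P_q(N_1=N_2=0\text{ at size }m)>1-1/i.$$

Both probabilities are continuous in $q$, so $O_i$ is open.

The distributions $p$ in the statement are dense and satisfy Conditions 2.1 and 2.3. By Theorem 4.1 with $\varepsilon/2$, each is a limit of members of $O_i$. Hence $O_i$ is dense. Each set $\{q:q_k>0\}$ is also open and dense.

Baire's theorem gives a $q$ in all these sets. When $N_1=N_2=0$, the studentised error is zero and (1.1) is the single point $0$, while $\pi_0>0$. ■

*Example 4.1* Let $p_k\propto(k+1)^{-2}$, as in the example of [3]. Then $\alpha=1/2$ and $J_{-1/2}(x)=\sqrt{2/(\pi x)}\cos x$. So $\zeta_\alpha=\pi/2$ and

$$m_n^*=n\ln^2n/\pi^2.$$

*Example 4.2* Let $p_k\propto1/[(k+1)\ln^b(k+1)]$ with $b>1$. Conditions 2.2 and 2.3 hold, and $m_n^*=n\ln^3n/[4(b-1)]$.

*Example 4.3* Condition 2.3 cannot be dropped from Theorem 4.2(3). Round each $k^{-2}$ down to the nearest number of the form $\exp(-i^{3/4})$, $i=0,1,\ldots$, and normalise. Then $p_k\sim ck^{-2}$, so Condition 2.1 holds with $\alpha=1/2$. Nevertheless,

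$$P_p\big(\hat H_n\ge n\exp\{(\ln n)^{1/4}\}\big)\to1.$$

To prove this, put $y=\exp(-\ell^{1/4})$. Let $v_1,\ldots,v_s$ be the distinct values of $np_k$ in $[y,\ell^2]$. Their logarithms are spaced at order $\ell^{-1/3}$, so $s=O(\ell^{7/12})$. Take

$$h(z)=e^{-z}(1-z/y)\prod_{i=1}^s(1-z/v_i)^2.$$

Property (C1) is immediate. For (C3), we have $a_j=0$ when $j>2s+2$, and otherwise

$$|a_j|\le j\big[(2s+1)/y\big]^{2s+1}=\exp(O(\ell^{5/6})).$$

For (C2), note that $h\ge0$ on $[0,y]$, that $h\ge1/2$ on $[0,y/(4s+4)]$, and that $h(v_i)=0$. For large $n$, $|h(\lambda)|\le e^{-\lambda/2}$ when $\lambda>\ell^2$. So (C2) follows from (2.3), and Lemmas 3.2 and 3.3 give the claim.

## 5. Concluding remarks

Theorem 4.1 shows that sub-sample plots cannot establish the limiting condition of [3]. For every $p$ satisfying Condition 2.1, a finite population produces asymptotically the same plots. Theorem 4.2 shows what the data can establish: approximate normality at the present sample size, and at all larger sizes up to nearly $m_n^*$. Under Condition 2.3 this reach is exact, and it depends on neither the tolerance $\varepsilon_0$ nor the level $\gamma$.

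The results concern checks that ignore the names of the categories. They do not cover a model that links $p_k$ to an observed label $k$. They are also asymptotic in $\ln n$. We claim neither numerical accuracy of $m_n^*$ for moderate samples nor an efficient algorithm for $\hat H_n$.

Two questions remain open.

1. Under Condition 2.1 alone, what is the largest possible reach? Example 4.3 and Theorem 4.2(4) place it between $n\exp\{(\ln n)^{1/4}\}$ and $n^{1+o(1)}$.
2. What is the reach for $p_k\propto\exp(-k^\beta)$ with $0<\beta<1$, where $E(N_1)$ grows only like a power of $\ln n$?

## Appendix A

The constants in Lemmas 3.4 and 3.6 match because both rest on the identity

$$|z|-\operatorname{Re}z=2(\operatorname{Im}\sqrt z)^2.\tag{A1}$$

***Proof of Lemma 3.4*** Choose $\kappa\in(0,1)$ so that $r=(1+\varepsilon)(1-\kappa)^2>1$. In this proof, put $\sigma^2=(1-\kappa)^2\alpha\ell$ and $y=(1+\varepsilon)\xi_n$. Under Conditions 2.1 and 2.2 respectively, let

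$$F(x)=\frac{x^\alpha J_{-\alpha}(x)}{\zeta_\alpha^2-x^2}\qquad\text{and}\qquad F(x)=\frac{2J_1(x)}{x}.$$

In both cases $F$ is even, entire, and real on the real axis. The standard large-argument bound for Bessel functions gives, for complex $x$,

$$|F(x)|\le C(1+|x|)^{\alpha-5/2}e^{|\operatorname{Im}x|}.\tag{A2}$$

Define the entire function

$$h(z)=\sigma^2(y-z)F(\sigma\sqrt z)^2e^{-\kappa z}.$$

The number $\sigma^2y$ equals $r\zeta_\alpha^2$ in the first case and $4r(b-1)/\ell$ in the second. It is bounded, so (C1) holds.

*Property (C3).* With $v=|\operatorname{Im}\sqrt z|$, (A1) and (A2) give

$$|e^zh(z)|\le C\exp\{(1-\kappa)|z|-2(1-\kappa)v^2+2\sigma v\}\le Ce^{(1-\kappa)|z|}\nu^{(1-\kappa)/2}.$$

Cauchy's estimate on $|z|=j/(1-\kappa)$ and Stirling's formula yield

$$|a_j|\le Cj^{3/2}(1-\kappa)^{j-1}\nu^{(1-\kappa)/2}.$$

So (C3) holds with $\theta=\kappa/4$.

*Property (C2) under Condition 2.1.* Put $u=1/(n\sigma^2)$. By Lemma 2.1, $M(us)/M(u)\to s^{1-\alpha}$ for each $s>0$. Potter's bound [18, Theorem 1.5.6] and the boundedness of $M$ give $M(us)/M(u)\le Cs^{5/4-\alpha}$ for all $s\ge1$.

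By (A2), $|h(s/\sigma^2)|\le C(1+s)^{\alpha-3/2}$. Summing over dyadic intervals, the range $s>s_0$ contributes $O(s_0^{-1/4})$ to the first integral below, uniformly in large $n$. Therefore

$$\frac{\sum_knp_kh(np_k)}{nM(u)}=\int_0^\infty h(s/\sigma^2)\,\frac{dM(us)}{M(u)}\to(1-\alpha)\int_0^\infty(r\zeta_\alpha^2-s)F(\sqrt s)^2s^{-\alpha}\,ds.\tag{A3}$$

With $r$ replaced by $1$, the last integral is

$$2\int_0^\infty\frac{xJ_{-\alpha}(x)^2}{\zeta_\alpha^2-x^2}\,dx=0.$$

To justify this value, use the identity [22, 6.535]

$$\int_0^\infty\frac{xJ_{-\alpha}(x)^2}{x^2+a^2}\,dx=I_{-\alpha}(a)K_{-\alpha}(a),\qquad\operatorname{Re}a>0,$$

where $I$ and $K$ are the modified Bessel functions. Let $a=s+\mathrm i\zeta_\alpha$ with $s\downarrow0$. Dominated convergence applies because $|x^2+a^2|\ge|x^2-\zeta_\alpha^2|$, and the limit vanishes because $I_{-\alpha}(\mathrm i\zeta_\alpha)=0$.

Since $r>1$, the limit in (A3) is positive. Now (2.3) gives (C2).

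*Property (C2) under Condition 2.2.* Split $h$ according to the two terms of $y-z$. Since $F(0)=1$, keeping only the categories with $np_k\le\ell^{-2}$ and using (2.2) shows that the positive term contributes at least

$$(1-o(1))\,\sigma^2y\,nM\big(1/(n\ell^2)\big)\sim4rcn\ell^{-b}.$$

For the negative term, apply the argument for (A3) to $M_2$, which has index $1$. Here $F(\sqrt s)^2\le C(1+s)^{-3/2}$, and

$$\int_0^\infty F(\sqrt s)^2\,ds=8\int_0^\infty\frac{J_1(x)^2}{x}\,dx=4.$$

The negative term therefore has absolute value at most

$$(4+o(1))\,\sigma^2n^2M_2(u)\sim4cn\ell^{-b}.$$

Since $r>1$, (C2) follows. ■

***Proof of Lemma 3.5*** We use $\mathcal R$ to smooth the law of the profile, and then replace $\mathcal A$ by $\mathcal A'$ in blocks, by Lindeberg's method.

*Step 1: smoothing.* Split $\mathcal R$ into three parts, each with $s=\lceil\nu^{1-\rho/2}\rceil$ members in every $[j,j+1)$. Let $W_1,W_2,W_3$ be their Poisson profiles, and put $W=W_1+W_2+W_3$. Let $e_j$ be the $j$th unit vector, with $e_0=0$.

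For $\lambda\in[j,j+1)$, both $f_{j-1}(\lambda)$ and $f_j(\lambda)$ are at least $c'/\sqrt j$. Thus $\mathrm{Poi}(\lambda)$ is a mixture that gives weight $\tau=c'/\sqrt D$ to the uniform law on $\{j-1,j\}$.

In one part, let $Y\sim\mathrm{Bin}(s,\tau)$ count the members in $[j,j+1)$ that use this component. Condition on which members they are, and on all other counts. The profile is then a constant plus $\mathrm{Bin}(Y,1/2)(e_j-e_{j-1})$.

The law $\mathrm{Bin}(Y,1/2)$ and its unit shift are at $L^1$ distance at most $2/\sqrt{Y+1}$. Also $E[1/(Y+1)]\le1/(s\tau)$. Since $e_i=\sum_{j\le i}(e_j-e_{j-1})$, the laws of $W_a$ and $W_a+e_i$ are, for $a=1,2,3$ and $i\le D$, at $L^1$ distance at most

$$\eta=2D/\sqrt{s\tau}=\nu^{-1/2+\rho/4+o(1)}.$$

Let $Z$ be any random vector in $\mathbb Z^D$ independent of $W$, and let $\mathcal E$ be any set of profiles. For $x\in\mathbb Z^D$, put $\psi(x)=P(W+Z+x\in\mathcal E)$. Write $\partial_i$ for the forward difference in coordinate $i$. Placing each difference on a separate factor in the convolution of $W_1,W_2,W_3$ shows that the differences of $\psi$ of orders one, two and three are bounded by $\eta$, $\eta^2$ and $\eta^3$.

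Consequently, for $a,x\in\mathbb Z^D$,

$$\psi(a+x)=\psi(a)+\sum_ix_i\partial_i\psi(a)+\sum_i\binom{x_i}{2}\partial_i^2\psi(a)+\sum_{i<j}x_ix_j\partial_i\partial_j\psi(a)+R(x),\tag{A4}$$

with $|R(x)|\le\eta^3\|x\|_1^3$. Indeed, $R$ and its first and second differences vanish at zero, and its third differences are those of $\psi$. Summing three times along shortest lattice paths gives the bound.

*Step 2: blocks.* List $\mathcal A$ in decreasing order and deal it cyclically into $B=\lceil\nu^{1/4}\rceil$ blocks. Do the same with $\mathcal A'$.

Each function $f_j$ or $f_if_j$ is unimodal, vanishes at zero, and takes values in $[0,1]$. The members at which it exceeds a given positive level therefore form a finite run in the list. Each block receives a $1/B$ share of that run, with error at most one. Integrating over the level shows that each block sum of the function is within one of $1/B$ times the full sum.

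Let $U,U'$ be the first $D$ coordinates of the Poisson profiles of two corresponding blocks. With sums taken over the block,

$$EU_j=\sum f_j,\qquad\mathrm{Cov}(U_i,U_j)=1[i=j]\sum f_j-\sum f_if_j.$$

By (b), the means of $U$ and $U'$ differ entrywise by at most $\nu^{1/4-\rho/2+o(1)}$, and the covariances by at most $\nu^{1/2+o(1)}$.

Let $a$ be the coordinatewise integer part of $EU$. The second moments about $a$ then also differ by at most $\nu^{1/2+o(1)}$.

Each coordinate is a sum of independent indicators. Its mean is at most $\nu^{3/4+o(1)}$, by (a) and $f_j(\lambda)\le\lambda$. Its fourth central moment is thus at most $\nu^{3/2+o(1)}$. Hence $E\|U-a\|_1^3$ and $E\|U'-a\|_1^3$ are at most $\nu^{9/8+o(1)}$.

*Step 3: replacement.* Replace the blocks one at a time, taking $Z$ to be the sum of the truncated profiles of the other blocks. By (A4), the total change in the probability of $\mathcal E$ is at most

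$$\nu^{o(1)}B\big(\eta\nu^{1/4-\rho/2}+\eta^2\nu^{1/2}+\eta^3\nu^{9/8}\big)=\nu^{o(1)}\big(\nu^{-\rho/4}+\nu^{\rho/2-1/4}+\nu^{3\rho/4-1/8}\big).$$

This tends to zero uniformly in $\mathcal E$. By (a), truncating the profiles of $\mathcal A$ and $\mathcal A'$ to $D$ coordinates changes probabilities by $o(1)$. ■

***Proof of Lemma 3.6*** By Condition 2.3, $p_k$ is eventually strictly decreasing. For small $u$, define $A(u)$ by $A(p_k)=k$, with $\ln A$ linear in $\ln u$ between consecutive values. Then $-uA'(u)/A(u)\to\alpha$ as $u\to0$, wherever the derivative exists. Uniformly for almost every $\lambda\in(0,D+1]$,

$$\omega(\lambda):=-\lambda\frac{d}{d\lambda}A(\lambda/t)=(\alpha+o(1))A(\lambda/t)\ge\nu^{1-o(1)}.\tag{A5}$$

For $j\le D$, the number of $\lambda_k$ in $[j,j+1)$ is at least $\int_j^{j+1}\omega(\lambda)\lambda^{-1}d\lambda-1\ge\nu^{1-o(1)}$. So $\mathcal R$ exists.

*Step 1: the bounds (3.3).* Let $\varphi=f_j/\lambda$ and $r=1$, or $\varphi=f_if_j/\lambda$ and $r=2$. Both $|f_j(z)/z|$ and $|f_i(z)|$ are at most $e^{|z|-\operatorname{Re}z}$. By (A1),

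$$|\varphi(w^2)|\le\exp\{2r(\operatorname{Im}w)^2\}.$$

We use Bernstein's estimate [23, Theorem 8.2]. If an analytic function is bounded by $V$ inside the ellipse with foci $\pm\ell$ and semi-minor axis $\ell\sinh s$, then its Chebyshev truncation of degree $k$ has error at most $2Ve^{-ks}/(e^s-1)$ on $[-\ell,\ell]$.

Apply this to $\varphi(w^2)$ with $k=4d-1$ and $s=\sigma/(2r\ell)$. The error is at most

$$\frac Cs\exp\{2r\ell^2\sinh^2s-2\sigma\ell s\}\le C\sqrt\ell\,e^{-\sigma^2/(2r)}=\nu^{-(1+\rho)/(2r)+o(1)}.$$

The truncation is even, so it is a polynomial of degree at most $2d-1$ in $\lambda=w^2$. The measures $\mu$ and $\mu'$ agree on it. Each has mass at most $\nu^{1+o(1)}$, and (3.3) follows.

*Step 2: passing to a density.* Comparison of a monotone sum with its integral gives, for $x\le\ell^2$,

$$\Big|\mu([0,x])-\int_0^x\omega(\lambda)\,d\lambda\Big|\le\ell^2(1+|\mathcal R|)=\nu^{1-\rho/2+o(1)}.$$

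Let $\varphi$ now be a polynomial of degree at most $2d$ that is non-negative on $[0,\ell^2]$, with maximum $\|\varphi\|$ there. Its variation is at most $2d\|\varphi\|$. Integration by parts gives

$$\Big|\int\varphi\,d\mu-\int_0^{\ell^2}\varphi\,\omega\,d\lambda\Big|\le\nu^{1-\rho/2+o(1)}\|\varphi\|.$$

Markov's polynomial inequality, $\|\varphi'\|\le8d^2\ell^{-2}\|\varphi\|$, implies $\int_0^{\ell^2}\varphi\,d\lambda\ge c'\ell^2d^{-2}\|\varphi\|$. Together with (A5), this shows that, uniformly in such $\varphi$,

$$\int\varphi\,d\mu=(\alpha+o(1))\int_0^{\ell^2}\varphi(\lambda)A(\lambda/t)\,d\lambda.$$

It therefore suffices to bound the quotient in (3.2) with $A(\lambda/t)\,d\lambda$ on $[0,\ell^2]$ in place of $d\mu$.

*Step 3: the bound (3.4) under Condition 2.1.* Fix $\beta\in(\alpha,1)$. Let $x_0$ be the smallest node of the $d$-point Gauss rule for $\lambda^{-\beta}d\lambda$ on $[0,\ell^2]$. For large $n$, the function $\lambda^\beta A(\lambda/t)$ is increasing on this interval. So for every real polynomial $Q$ of degree less than $d$,

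$$\int_0^{\ell^2}(\lambda-x_0)Q^2A(\lambda/t)\,d\lambda\ge x_0^\beta A(x_0/t)\int_0^{\ell^2}(\lambda-x_0)Q^2\lambda^{-\beta}\,d\lambda\ge0.$$

Hence $x_1\ge(1-o(1))x_0$.

Now $x_0=\ell^2\sin^2(\vartheta_d/2)$, where $\cos\vartheta_d$ is the largest zero of the Jacobi polynomial $P_d^{(-\beta,0)}$. By [21, Theorem 8.1.2], $d\vartheta_d\to\zeta_\beta$. Therefore $x_0\sim\zeta_\beta^2/\sigma^2$. Since $\zeta_\beta$ is continuous in $\beta$, letting $\beta\downarrow\alpha$ proves (3.4).

*Step 4: the bound (3.4) under Condition 2.2.* Normalise $Q$ by $\int_0^{\ell^2}Q^2\,d\lambda=1$. Expansion in Legendre polynomials gives $Q^2\le d^2/\ell^2\sim\sigma^2/4$ on $[0,\ell^2]$. In particular, $[0,\ell^{-2}]$ contributes $o(1)$ to the normalising integral.

Here $A(u)\sim c/[u\ln^b(1/u)]$, so $\lambda A(\lambda/t)\sim cn\ell^{-b}$ uniformly on $[\ell^{-2},\ell^2]$. Thus, uniformly in $Q$,

$$\int_0^{\ell^2}\lambda Q^2A(\lambda/t)\,d\lambda\ge(1-o(1))\,cn\ell^{-b},$$

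while

$$\int_0^{\ell^2}Q^2A(\lambda/t)\,d\lambda\le\frac{d^2}{\ell^2}\int_0^{\ell^2}A(\lambda/t)\,d\lambda\sim\frac{\sigma^2}{4}\cdot\frac{cn\ell^{1-b}}{b-1}.$$

The quotient is at least $(1-o(1))\,4(b-1)/(\sigma^2\ell)=(1-o(1))\,\xi_n/(1+\rho)$, which is (3.4). ■
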